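# SHARP WORST-CASE RATES FOR LIPSCHITZ OPTIMAL TRANSPORT WEIGHTS IN LONG-TERM DATA FUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Long-term effects can be estimated by reweighting a large cohort until its surrogate windows match those of a small trial in Wasserstein distance. Identification, however, needs the *conditional* law of the surrogate to match. We determine how fast this happens when the true density ratio is bounded and Lipschitz, the windows have covering dimension $d\ge3$, the trial has $n$ subjects, and the cohort is sufficiently larger.

The worst-case conditional error of Lipschitz optimal transport (OT) weights has exact order $n^{-1/(2d)}$. The lower bound is a bias that appears although cohort and trial have the same law. Even a one-parameter weight family can be biased by order $n^{-1/d}$. The hard laws depend on $n$. They have bounded, non-smooth densities on a Lipschitz graph, which is the flat cube when $d$ is large.

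Rounding the data before transporting them attains the minimax rates, $n^{-1/(d+2)}$ for conditional and $n^{-2/(d+2)}$ for joint alignment. Finally, suppose the trial is Markov across windows of $\ell$ visits and the cohort law is known. Then, for each fixed horizon $T$, the minimax Wasserstein rate for the whole trajectory is $n^{-(1+\ell/T)/(d+2)}$.

## 1 INTRODUCTION

A trial shows how surrogates respond to treatment, and a cohort shows how a long-term outcome depends on surrogates. The Window-based Sequential Causal Framework (WSCF; Anonymous, 2027) joins the two. It reweights each cohort window by OT and inserts the reweighted transition laws into a sequential g-formula.

The weights are fitted to a joint law, while the formula uses conditional laws. The WSCF paper disputes a claim of Yang et al. (2024) that conditional alignment is as fast as joint alignment. Its Theorem 3 then shows, by compactness, that joint convergence implies conditional convergence for bounded Lipschitz weights. That argument gives no rate.

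This leaves a basic question: *how accurate are the transition laws that OT weighting produces, and how accurate could any method be over a long horizon?*

One might expect a well-specified smooth weight class to average out the sampling noise. We show that it need not. Small sample counts are skewed, and on asymmetric data the cheapest local moves have a preferred direction. These moves add up to a current across the sample space, and the fitted weights bend in order to feed it.

Our contributions, under Conditions (R1) and (R2) below, are as follows.

- **The exact rate of OT weights.** For a sufficiently large cohort, their worst-case conditional error is of order $n^{-1/(2d)}$, the square root of their joint error. The estimate of a bounded long-term outcome can be biased by this amount (Theorems 1 and 2).
- **A parametric failure.** On the same kind of rough law, the minimum Wasserstein estimator in a linear one-parameter family has bias at least of order $n^{-1/d}$ (Theorem 2).
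- **A minimax repair.** One rounding step makes the program optimal for joint and conditional alignment at once (Theorem 3).
- **The price of the horizon.** For a window-Markov trial and a known cohort law, we find the minimax rate for the whole trajectory. Its exponent falls from the joint exponent to the conditional one as the horizon grows (Theorem 4).

| Worst-case error | Joint | Conditional |
|---|---|---|
| OT weights | $n^{-1/d}$ | $n^{-1/(2d)}$ |
| Rounded OT weights (minimax) | $n^{-2/(d+2)}$ | $n^{-1/(d+2)}$ |

## 2 RELATED WORK

**OT weighting and minimum-distance estimation.** Unconstrained OT weights are nearest-neighbour matching weights (Kallus, 2020; Reygner & Touboul, 2020), and matching has a dimension-dependent bias (Abadie & Imbens, 2006). Dunipace (2021), Burman et al. (2026) and Xu et al. (2026) study other OT-based causal estimators.

Minimum Wasserstein estimators are consistent, with a root-$n$ theory in dimension one (Bassetti et al., 2006; Bernton et al., 2019). Bellemare et al. (2017) showed that the sample Wasserstein loss can have the wrong minimizer in a Bernoulli model. Birgé & Massart (1993) showed that minimum contrast estimators can be suboptimal over very large classes, with exponents of the same form as ours. Their mechanism is overfitting, whereas ours persists with a single parameter. To our knowledge, no matching lower bound was known for constrained OT weights.

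**Joint and conditional distances.** Blanchet et al. (2024) bound adapted Wasserstein distances by a power of the ordinary distance when transition kernels are Lipschitz. Our kernels may be arbitrary. We borrow the idea of rounding from the adapted empirical measure of Backhoff et al. (2022).

For Lebesgue base measure, the two exponents in Theorem 3 are classical (Tsybakov, 2009; Niles-Weed & Berthet, 2022). The point of that theorem is that one OT program attains both for an arbitrary, unknown base measure. Bartl & Eckstein (2025) obtain Wasserstein rates for graphical models with regular kernels. In Theorem 4 only the density ratio is regular, and the exponent depends on the horizon. We also use multiscale transport bounds (Dudley, 1969; Weed & Bach, 2019) and the one-step correction (Bickel et al., 1993).

## 3 PRELIMINARY

Fix one analysis window. Its alignment block $\chi=(V,S)$ consists of the history and dose $V$ and the current surrogate $S$. It takes values in a compact metric space $\mathcal X$, with law $P_0$ in the cohort and $P_1$ in the trial. We observe independent i.i.d. samples of sizes $n_0\ge n_1=n$, with empirical laws $\hat P_0,\hat P_1$.

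Write $P(f)=\int f\,dP$ and $P^w=wP/P(w)$. For a signed measure $\nu$, let $|\nu|$ be its total mass in absolute value. If $\nu(\mathcal X)=0$, let $\|\nu\|=\sup\{\nu(f):\mathrm{Lip}(f)\le1\}$. Thus $W_1(P,Q)=\|P-Q\|$ and $\mathrm{TV}(P,Q)=|P-Q|/2$. The image of $\nu$ under a map $q$ is $q\nu$.

### 3.1 ASSUMPTIONS

Fix $B>1$ and $K>0$. Let $\mathcal F$ be the class of $K$-Lipschitz functions with values in $[1/B,B]$.

**Condition (R1) [regular ratio].** $P_1=P_0^{w^\star}$ for some $w^\star\in\mathcal F$.

**Condition (R2) [dimension].** For an integer $d\ge3$ and a constant $\Gamma\ge1$, the space $\mathcal X$ has diameter at most $\Gamma$. For every $0<\varepsilon\le\Gamma$, it is covered by at most $(\Gamma/\varepsilon)^d$ balls of radius $\varepsilon$.

(R1) is the well-specified form of the WSCF regularity condition. As there, $P_0$ need not be smooth. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,\Gamma,B,K$.

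### 3.2 OPTIMAL TRANSPORT WEIGHTS

An *OT weight* with tolerance $\eta\ge0$ is any measurable choice $\hat w\in\mathcal F$ with
$$W_1(\hat P_0^{\hat w},\hat P_1)\le\inf_{w\in\mathcal F}W_1(\hat P_0^{w},\hat P_1)+\eta. \tag{1}$$
Following WSCF, we measure three errors:
$$\Omega(w)=W_1(P_0^w,P_1),\qquad \Delta(w)=\mathrm{TV}(P_0^w,P_1),$$
$$\nabla(w)=\int\mathrm{TV}\big(P_0^w(S\in\cdot\mid v),P_1(S\in\cdot\mid v)\big)\,P_1(dv).$$
For a binary surrogate, $\nabla$ is also the conditional transport cost.

We always have $\nabla\le2\Delta$. Indeed, replacing the $V$-marginal of $P_0^w$ by that of $P_1$ moves it by at most $\Delta$ in total variation. The resulting law is at distance $\nabla$ from $P_1$.

Let $m(\chi)$ be the cohort regression of the long-term outcome. Under mean exchangeability given the block, the long-term mean under the trial's dosing regime is $P_1(m)$. The weighted formula returns $P_0^{\hat w}(m)$.

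## 4 METHODOLOGY

We first analyze program (1), then repair it, and then assemble the windows. All proofs are in the Appendix.

### 4.1 THE EXACT RATE OF OPTIMAL TRANSPORT WEIGHTS

**Theorem 1 (Upper bound).** *Under (R1) and (R2), every OT weight satisfies*
$$\mathbb E\,\Omega(\hat w)\le C(n^{-1/d}+\eta),\qquad \mathbb E\,\nabla(\hat w)\le2\,\mathbb E\,\Delta(\hat w)\le C(n^{-1/d}+\eta)^{1/2}.$$

Our main result is that the estimator does lose the square root.

**Theorem 2 (Bias of OT weights).** *There is an absolute constant $d_0$ with the following property. For every $d\ge3$, $B>1$ and $K>0$, there are $c,C_0,\Gamma>0$ such that (i) and (ii) hold for all large $n$, all $n_0\ge C_0n$ and all $\eta\le cn^{-1/d}$.*

*(i) There are a law $P_0=P_1$ and a function $m:\mathcal X\to[0,1]$ such that every OT weight satisfies*
$$\mathbb E\big[P_1(m)-P_0^{\hat w}(m)\big]\ge cn^{-1/(2d)},\qquad \mathbb E\,\nabla(\hat w)\ge cn^{-1/(2d)},\qquad \mathbb E\,\Omega(\hat w)\ge cn^{-1/d}.$$

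*(ii) Replace $\mathcal F$ in (1) by the family $w_\theta=1+\theta(2S-1)\psi(V_1)$, $|\theta|\le\theta_0$. Here $V_1$ is the first coordinate of $V$, $\psi$ is a fixed smooth function, and $\theta_0>0$ is a small constant. There is a law $P_0=P_1$, so that the true parameter is $0$, under which every solution has $\mathbb E\,\hat\theta\ge cn^{-1/d}$.*

*In both parts $S$ is binary, the metric is Euclidean, and (R2) holds. The variable $V$ lies in $\mathbb R^{\max(d,d_0)}$, on the graph of a $(1/c)$-Lipschitz map over $[0,1]^d$. The law has a density between $c$ and $1/c$ over $[0,1]^d\times\{0,1\}$. If $d\ge d_0$, then $\mathcal X=[0,1]^d\times\{0,1\}$.*

To see the mechanism, take two nearby sites whose expected trial counts are $1/4$ and $3/4$. If exactly one site receives trial subjects, the cohort mass of the other moves to it. In the Poisson limit, the mean flow from the light site to the heavy site is
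$$\iota=\tfrac14e^{-1/4}(1-e^{-3/4})-\tfrac34e^{-3/4}(1-e^{-1/4})\approx0.024>0. \tag{2}$$

Many such pairs, placed end to end, carry a steady current. Under the true weight, the transport plan must pay to return this mass. A wrong weight avoids the payment by adding mass upstream and removing it downstream. The current has size $n^{-1/d}$. A Lipschitz weight of amplitude $\varepsilon$ and wavelength $\varepsilon$ supplies a current of size $\varepsilon^2$, which gives $\varepsilon\asymp n^{-1/(2d)}$.

The WSCF paper separated joint from conditional alignment with a hand-picked sequence whose Lipschitz constants diverge. Theorem 2 separates the two rates for the fitted weights, under (R1).

### 4.2 ROUNDED OPTIMAL TRANSPORT WEIGHTS

The bias is created at the scale of single observations, so we remove that scale.

1. Set $h=n^{-1/(d+2)}$. Take a maximal $h$-separated set $\mathcal N\subset\mathcal X$ and a nearest-point map $q:\mathcal X\to\mathcal N$.
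2. Let $\hat v$ minimize $W_1\big((q\hat P_0)^v,q\hat P_1\big)$ over $3K$-Lipschitz functions $v:\mathcal N\to[1/B,B]$.
3. Return $\tilde w=\hat v\circ q$.

**Theorem 3 (Minimax alignment).** *Under (R1) and (R2),*
$$\mathbb E\,\Omega(\tilde w)\le Cn^{-2/(d+2)},\qquad \mathbb E\,\nabla(\tilde w)\le2\,\mathbb E\,\Delta(\tilde w)\le Cn^{-1/(d+2)}.$$
*Conversely, take $\mathcal X=[0,1]^d$ with the maximum norm, and let $S$ be the last coordinate. No estimator of $P_1$, or of its conditional law, improves either rate uniformly under (R1), even if it knows $P_0$.*

### 4.3 LONG-TERM ESTIMATION ACROSS WINDOWS

Let $Z_t\in[0,1]^p$ collect the covariates, dose and surrogate at visit $t$. For $\ell\le t\le T$, the window is $\chi_t=(Z_{t-\ell+1},\dots,Z_t)$, where $\ell\ge2$ and $d=p\ell\ge3$. All distances here use the maximum norm.

**Condition (R3) [window-Markov trial].** The trial law $P$ of $(Z_1,\dots,Z_T)$ is Markov of order $\ell-1$. Each of its window laws $P_t$ satisfies (R1) relative to a known cohort window law $P_{0,t}$.

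The data are either $n$ complete trial trajectories or, for each $t$, a separate sample of $n$ windows. Define the assembled law $Q$ as follows. Draw the first window from $P_{0,\ell}^{\tilde w_\ell}$. Then draw each later visit from its conditional law under $P_{0,t}^{\tilde w_t}$.

**Theorem 4 (Minimax rate at horizon $T$).** *Assume (R3). For either design:*

*(i) $\mathbb E\,\mathrm{TV}(Q,P)\le C\sqrt T\,n^{-1/(d+2)}$, with $C$ independent of $T$.*

*(ii) For each fixed $T\ge\ell$ and all large $n$,*
$$c_T\,n^{-\frac{1+\ell/T}{d+2}}\le\inf_{\hat Q}\ \sup_{\text{(R3)}}\ \mathbb E\,W_1(\hat Q,P)\le C_T\,n^{-\frac{1+\ell/T}{d+2}},$$
*where $c_T,C_T>0$ may also depend on $T$. A one-step correction of $Q$ attains the upper bound.*

Part (i) controls every bounded outcome of the trajectory, with no contraction assumption. The loss in (ii) is the largest error over all 1-Lipschitz outcomes of the trajectory.

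At $T=\ell$ the rate is the joint one. At longer horizons, small differences within a window can correspond to large differences at other visits, and the exponent tends to the conditional one. Observing whole trajectories instead of single windows does not improve the exponent.

## 5 CONCLUSION

With a Lipschitz density ratio, OT weights align conditional laws at a worst-case rate that is polynomially slower than necessary. Rounding removes the loss. For a window-Markov trial with a known cohort law, one further correction gives the optimal rate at every fixed horizon.

Theorem 2 is a worst-case statement, and its laws vary with $n$. The constant $d_0$ is large and we have not optimized it. We do not determine the rate of unrounded weights for smooth densities, for the flat cube in low dimension, or under a fixed entropic penalty. Our errors are averaged over the trial's dosing regime and are not pointwise in the dose path.

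## A PROOFS OF THEORETICAL RESULTS

### A.1 THE TRANSFER LAYER

**Lemma 1.** *Let $P,P'$ be laws on a space of diameter at most $\Gamma$, and let $u,v\in\mathcal F$. Put $\bar u=u/P(u)$ and $\bar v=v/P(v)$. Then*

*(a) $|P^u-P^v|^2\le P\big((\bar u-\bar v)^2\big)\le2BK\,W_1(P^u,P^v)$;*

*(b) $W_1(P^u,P'^u)\le B(B+K\Gamma)\,W_1(P,P')$.*

*Proof.* (a) The first inequality is Cauchy–Schwarz. The function $f=\bar u-\bar v$ is $2BK$-Lipschitz, and $P(f^2)=(P^u-P^v)(f)$.

(b) Take a 1-Lipschitz $f$ with $P'(uf)=0$, so that $|f|\le\Gamma$. Then $(P^u-P'^u)(f)=(P-P')(uf)/P(u)$, and $\mathrm{Lip}(uf)\le B+K\Gamma$. □

**Lemma 2.** *Assume (R2). Let $\nu$ be a random signed measure of total mass zero on an $h$-separated set $\mathcal N$. Suppose that $\mathbb E\,\nu(E)^2\le\mu(E)/n$ for all $E\subset\mathcal N$, where $\mu$ is a probability law. Then*
$$\mathbb E\|\nu\|\le Ch^{1-d/2}n^{-1/2},$$
*with $C$ depending only on $d$ and $\Gamma$. Consequently, the empirical law of $n$ draws from any $P$ satisfies $\mathbb EW_1(\hat P,P)\le Cn^{-1/d}$.*

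*Proof.* Put $\mathcal N_0=\mathcal N$ and $\nu_0=\nu$. Let $\mathcal N_{j+1}$ be a maximal $2^{j+1}h$-separated subset of $\mathcal N_j$. Let $\nu_{j+1}$ be the image of $\nu_j$ under a nearest-point map to $\mathcal N_{j+1}$. Then $\|\nu_j-\nu_{j+1}\|\le2^{j+1}h|\nu_j|$, and $\nu_j=0$ once $2^jh>\Gamma$. For smaller $j$, Cauchy–Schwarz gives
$$\mathbb E|\nu_j|\le(\#\mathcal N_j/n)^{1/2}\le C(2^jh)^{-d/2}n^{-1/2}.$$
The resulting geometric series converges because $d>2$. For the last claim, round both laws to a maximal separated set at scale $h=n^{-1/d}$. □

*Proof of Theorem 1.* By Lemma 1(b), the objective in (1) differs from $\Omega(w)$ by at most $C[W_1(\hat P_0,P_0)+W_1(\hat P_1,P_1)]$, uniformly in $w$. Since $\Omega(w^\star)=0$,
$$\Omega(\hat w)\le C\big[W_1(\hat P_0,P_0)+W_1(\hat P_1,P_1)\big]+\eta. \tag{3}$$
Apply Lemma 2, then Lemma 1(a) and Jensen's inequality. □

### A.2 THE BIAS LAYER

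We first treat a discrete law with an infinite cohort.

**Sites.** Let $J$ be an absolute constant, fixed in Step 4 below. Put $d_0=4J+1$ and $D=\max(d,d_0)$. Label $4J$ distinct coordinate vectors of $\mathbb R^{D-1}$ as $e_{k,i}$, where $k$ is read modulo 4 and $1\le i\le J$.

Let $L$ and $\Lambda$ be integers with $L$ dividing $\Lambda$, and put $s=1/\Lambda$. A *column* is a point
$$y\in\{0,4,\dots,4(\lfloor\Lambda/4\rfloor-1)\}^{d-1}\times\{0\}^{D-d}.$$
For each $S\in\{0,1\}$, column $y$, integer $0\le k<\Lambda$ and $i\le J$, form a *pair* of sites in $[0,1]^D\times\{0,1\}$:
$$\big(s(k,\ y+\sqrt2e_{k,i}),\,S\big),\qquad\big(s(k+1,\ y+\sqrt2e_{k,i}),\,S\big).$$
They lie in *layers* $k$ and $k+1$. There are $N=2J\Lambda\lfloor\Lambda/4\rfloor^{d-1}$ pairs.

**Heights and masses.** Define
$$H(x,1)=\mathrm{dist}(x_1/s,\,2L\mathbb Z),\qquad H(x,0)=L-H(x,1),\qquad m=H/L.$$
The two heights in a pair differ by one. The law $P$ gives mass $1/(4N)$ to the *low* site of each pair and $3/(4N)$ to its *high* site.

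**A competing weight.** Fix a smooth $\psi$ on $[0,1]$ with $\psi(1-x)=-\psi(x)$. On $[0,1/2]$, take it nonnegative, supported in $(0,1/200)$, and of integral one. Its primitive $\Psi(x)=\int_0^x\psi$ lies in $[0,1]$ and equals one outside a set of length $1/100$. Put $w_\theta=1+\theta\psi(m)$.

We let $n\to\infty$ with $L\to\infty$, $\lambda:=n/N\le1$ and $\lambda\to1$. Let $\hat P$ be the empirical law of $n$ draws from $P$.

**Lemma 3.** *Let $\hat w$ be a random element of $\mathcal F$ on $[0,1]^D\times\{0,1\}$. Let $\eta'\ge0$ be random, with $\mathbb E\eta'\le\iota s/20$. Suppose that*
$$W_1(P^{\hat w},\hat P)\le W_1(P^w,\hat P)+\eta'\qquad\text{for }w=1\text{ and }w=w_{\iota/L}.$$
*Then $\mathbb E|P^{\hat w}-P|\to0$, and $\mathbb E[P(m)-P^{\hat w}(m)]\ge\iota/(5L)$ for large $n$.*

*Proof.* Taking $w=1$ gives $W_1(P^{\hat w},P)\le2W_1(\hat P,P)+\eta'$. The first claim follows from Lemmas 1(a) and 2, applied in the ambient space.

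For the second claim, we measure lengths in units of $s$.

*Step 1 (internal flows).* Put $\zeta=n(P-\hat P)$. Call a site *occupied* if it receives a draw, and call a pair *empty* if neither of its sites is occupied. For each pair set
$$I=\begin{cases}\lambda/4&\text{if only the high site is occupied},\\-3\lambda/4&\text{if only the low site is occupied},\\0&\text{otherwise.}\end{cases}$$
Write $\zeta=\zeta^{\rm int}+\zeta^{\rm res}$, where $\zeta^{\rm int}=\sum_{\rm pairs}I(\delta_{\rm low}-\delta_{\rm high})$.

The residual $\zeta^{\rm res}$ is positive on empty pairs, with mass $\lambda$ per pair. It vanishes at the other unoccupied sites. It is nonpositive at occupied sites, because $\lambda\le1$. Define
$$\mathsf C=\sum_{\rm pairs}|I|+2\lambda\,\#\{\text{empty pairs}\}.$$

The counts at any fixed number of sites converge to independent Poisson variables. Hence $\mathbb EI\to\iota$, by (2).

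*Step 2 (a dual lower bound).* Take sites from different pairs with the same $S$, and let their layers differ by $j\ge0$. There are two cases.

- If they have the same column and the same vector $e_{k,i}$, then $j\ge3$ and their distance is $j$.
- Otherwise their distance is at least $\sqrt{4+j^2}$.

Since $j$ is an integer, the distance is at least $2+j/5$ in both cases.

Define $\phi=H/5$ at occupied sites and $\phi=H/5+2$ on empty pairs. At the unoccupied site of a nonempty pair, set $\phi=\phi(\text{partner})+1$. Then $0\le\phi-H/5\le2$.

The function $\phi$ is 1-Lipschitz on the sites. Within a pair this is immediate. Between pairs with the same $S$, it follows from the distance bound. Sites with different $S$ are at distance at least $\Lambda\ge L/5+2$.

By construction,
$$\zeta^{\rm int}(\phi)=\sum|I|,\qquad \zeta^{\rm res}(\phi-H/5)=2\lambda\,\#\{\text{empty pairs}\},\qquad \zeta^{\rm res}(H)=\zeta(H)+\sum I.$$
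Also $\mathbb E\zeta(H)=0$. Put $\hat\sigma=n(P^{\hat w}-P)$, so that $\mathbb E|\hat\sigma|=o(n)$. Testing $\zeta+\hat\sigma$ against $\phi$ gives
$$\mathbb E\|\zeta+\hat\sigma\|\ge\mathbb E\,\mathsf C+\frac{\iota n}5+\frac15\,\mathbb E\,\hat\sigma(H)-o(n). \tag{4}$$

*Step 3 (a cheaper plan for the wrong weight).* A *group* is the set of sites with a given $S$, column $y$ and layer $k$. Let $\Pi$ send it to its axis point $(s(k,y),S)$. A group together with its axis point has diameter at most 2.

An *edge* $e$ is the set of $J$ pairs that join two consecutive groups. Let $I_e$ be the sum of their flows. Let $\partial e$ be the unit mass at the low axis point minus the unit mass at the high axis point.

Take $\theta=\iota/L$ and $\sigma=n(w_\theta-1)P$. A group at height $j$ has $\sigma$-mass $J\lambda\theta\psi(j/L)$. This includes $j=0$ and $j=L$, where $\psi$ vanishes. For an edge from height $j$ to height $j+1$, put
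$$F_e=J\lambda\theta\sum_{i=0}^j\psi(i/L)=J\iota\Psi(j/L)+o(1),$$
where the error is uniform in $j$. We have $F_e=0$ when $j=0$ and, by antisymmetry, when $j=L-1$. Therefore $\Pi\sigma=\sum_eF_e\,\partial e$. In particular $P(w_\theta)=1$.

For $\nu=\zeta^{\rm res}+\sigma$ we obtain$$\Pi\nu=\Pi\zeta+\sum_e(F_e-I_e)\,\partial e.$$
On each group with its axis point, $\nu-\Pi\nu$ has mass zero. Moving its positive part to its negative part costs at most 2 per unit. Hence
$$\|\nu-\Pi\nu\|\le2\lambda\,\#\{\text{empty pairs}\}+2|\sigma|+2|\Pi\nu|.$$
Now add $\|\zeta^{\rm int}\|\le\sum|I|$ and $\|\Pi\nu\|$. Using $|\partial e|=2$ and $\|\partial e\|=1$, we get
$$\|\zeta+\sigma\|\le\mathsf C+2|\sigma|+2|\Pi\zeta|+\|\Pi\zeta\|+5\sum_e|F_e-I_e|. \tag{5}$$

*Step 4 (the remainders).* There are $(1+o(1))n/J$ groups, and the same holds for edges. So $|\sigma|=o(n)$ and $\mathbb E|\Pi\zeta|\le(1+o(1))n/\sqrt J$.

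The Poisson limit and $|I|\le1$ give $\mathbb E|I_e-J\iota|\le\sqrt J+o(1)$. By the properties of $\Psi$,
$$\sum_e\mathbb E|F_e-I_e|\le n\big(J^{-1/2}+\iota/100+o(1)\big).$$

For $\|\Pi\zeta\|$ we need a constant that does not depend on $d$. Split the axis points into three-dimensional slices, by fixing $S$ and all but the first two column coordinates. The number of slices is $M=(16+o(1))ns^3/J$. Let $N_j$ be the count in slice $j$, and note that
$$\sum_j\mathbb E\sqrt{N_j}\le\sqrt{nM},\qquad\sum_j\mathbb E|N_j-\mathbb EN_j|\le\sqrt{nM}.$$
In the original units, each slice is an $s$-separated subset of a copy of $[0,1]^3$. Condition on the counts and apply Lemma 2 within each slice, with an absolute constant $C'$. Then move the count discrepancies a distance at most $\sqrt{D+1}$. In units of $s$, this gives
$$\mathbb E\|\Pi\zeta\|\le s^{-1}\big(C's^{-1/2}+\sqrt{D+1}\big)\sqrt{nM}=(4C'+o(1))\,n/\sqrt J.$$

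Fix $J$ so that $(7+4C')/\sqrt J\le\iota/20$. Then (5) yields
$$\mathbb E\|\zeta+\sigma\|\le\mathbb E\,\mathsf C+\frac{\iota n}{10}+o(n). \tag{6}$$

*Step 5 (assembly).* By hypothesis, $\mathbb E\|\zeta+\hat\sigma\|\le\mathbb E\|\zeta+\sigma\|+\iota n/20$. Comparing (4) with (6) gives $-\mathbb E\,\hat\sigma(H)\ge\iota n/4-o(n)$. Divide by $nL$. □

*Proof of Theorem 2.*

*Step 1 (scales).* For (i), take $L=\lceil C_1n^{1/(2d)}\rceil$. Let $\Lambda$ be the least multiple of $L$ with $N\ge n$. Then $\lambda\to1$, and $\Lambda/n^{1/d}$ tends to a positive constant that does not depend on $C_1$. We have
$$|w_{\iota/L}-1|\le C/L,\qquad \mathrm{Lip}(w_{\iota/L})\le C\Lambda/L^2.$$
So $w_{\iota/L}\in\mathcal F$ for a large enough constant $C_1$ and all large $n$.

For (ii), let $L=\Lambda$ be the least integer with $N\ge n$. Then $w_\theta$ is the family in the statement. It lies in $\mathcal F$ when $\theta_0$ is small.

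*Step 2 (spreading the atoms).* Fix $0<\kappa<1/4$. Call the $V$-part of a site its *location*, and call the first $d$ coordinates of a location its *base point*. Distinct base points are at least $s$ apart, and at most $2J$ locations share one.

We can therefore give each location a ball in $[0,1]^d$ that lies within $\kappa s$ of its base point. The balls have radius $\kappa's$ and mutual distance at least $\kappa's$, for some $\kappa'>0$ independent of $n$.

On each ball, let $g$ equal the remaining $D-d$ coordinates of its location. These lie in $[0,\sqrt2s]$, so $g$ is Lipschitz uniformly in $n$. Extend $g$ to the cube coordinatewise by McShane's theorem, and truncate to the same range. Put $\mathcal X=\mathrm{graph}(g)\times\{0,1\}$. This space satisfies (R2), and it is $[0,1]^d\times\{0,1\}$ when $D=d$.

Choose $R=R(d)$ so that every point of the cube is within $Rs$ of a base point. Define a law $P'$ as follows. Draw a site from $P$ and keep its $S$. Then:

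- with probability $1-\kappa$, draw a uniform point of its ball;
- with probability $\kappa$, draw a uniform point of the cube within $Rs$ of its base point.

Lift this point to the graph. Every site has mass of order $s^d$, so the density of $P'$ is bounded above and below uniformly in $n$.

The mean displacement is at most $C\kappa s$, with $C$ independent of $\kappa$. Each location is low for one value of $S$ and high for the other. Hence $P'(S=1\mid V)\in[1/4,3/4]$. Set $P_0=P_1=P'$.

*Step 3 (reduction to Lemma 3).* Extend the OT weight $\hat w$ to a member of $\mathcal F$ on $[0,1]^D\times\{0,1\}$. In (ii), use $w_{\hat\theta}$ itself. Let $\hat P$ be the empirical law of the sites that generated the trial sample. Lemmas 1(b) and 2 give
$$\mathbb E\sup_{w\in\mathcal F}\big|W_1(\hat P_0^w,\hat P_1)-W_1(P^w,\hat P)\big|\le C\kappa s+C_\kappa n_0^{-1/d},$$
where $C$ is again independent of $\kappa$. Choose $\kappa$ small, then $C_0$ large and $c$ small. Lemma 3 now applies, so
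$$\mathbb E[P(m)-P^{\hat w}(m)]\ge\frac{\iota}{5L}. \tag{7}$$

In (ii), the left side equals $-P(m\psi(m))\,\mathbb E\hat\theta$. Moreover $-P(m\psi(m))\to\int_0^1\Psi>0$. Since $L\asymp n^{1/d}$, this proves (ii).

*Step 4 (the three errors in (i)).* We have $\mathrm{Lip}(m)\le2/(Ls)$. By Lemma 1(b), replacing $P$ by $P'$ changes (7) by at most $C\kappa/L$. For small $\kappa$ this proves the bias bound. The bias is at most $\mathbb E\Delta(\hat w)$, so Lemma 1(a) and Jensen's inequality give the bound on $\Omega$.

For $\nabla$, put $u=\hat w/P(\hat w)-1$ and $f=(m-\tfrac12)u$. Since $P(u)=0$, inequality (7) says that $-\mathbb EP(f)\ge\iota/(5L)$.

Let $\bar P$ split the mass of each pair equally between its two sites. It is the product of the location marginal $\pi$ of $P$ and a fair coin for $S$. Within a pair, $m$ changes by $1/L$ and $u$ by at most $Cs$. Hence
$$\mathbb E|P(f)-\bar P(f)|\le C\big(s+\mathbb EP(|u|)/L\big)=o(1/L),$$
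where we used the first claim of Lemma 3.

Flipping $S$ changes the sign of $m-\frac12$. Therefore
$$|\bar P(f)|\le\frac B4\int|\hat w(v,1)-\hat w(v,0)|\,\pi(dv).$$
The integral thus has expectation at least $c/L$. Replacing $\pi$ by the $V$-marginal of $P'$ changes it by $O(s)=o(1/L)$.

Finally, let $\alpha=P'(S=1\mid v)\in[1/4,3/4]$. The conditional total variation error at $v$ is
$$\frac{\alpha(1-\alpha)\,|\hat w(v,1)-\hat w(v,0)|}{\alpha\hat w(v,1)+(1-\alpha)\hat w(v,0)}\ge\frac3{16B}\,|\hat w(v,1)-\hat w(v,0)|.$$
Integrating over $v$ and using $L\asymp n^{1/(2d)}$ completes the proof. □

### A.3 THE ESTIMATION LAYER

*Proof of the upper bounds in Theorem 3.* For $x\in\mathcal N$, let $v^\star(x)$ be the $P_0$-average of $w^\star$ over $q^{-1}(x)$. If that cell is null, set $v^\star(x)=w^\star(x)$.

Then $|v^\star(x)-w^\star(x)|\le Kh$. Since $\mathcal N$ is $h$-separated, $v^\star$ is $3K$-Lipschitz. Also $qP_1=(qP_0)^{v^\star}$, so the rounded problem is well specified. Inequality (3) on $\mathcal N$ and Lemma 2 give
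$$\mathbb EW_1\big((qP_0)^{\hat v},qP_1\big)\le Ch^{1-d/2}n^{-1/2}=Ch^2.$$

Apply Lemma 1(a) on $\mathcal N$, and use $|v^\star\circ q-w^\star|\le2Kh$. This gives
$$\mathbb E\int\Big(\frac{\tilde w}{P_0(\tilde w)}-\frac{w^\star}{P_0(w^\star)}\Big)^2dP_0\le Ch^2. \tag{8}$$
Thus $\mathbb E\Delta(\tilde w)\le Ch$. For $\nu=P_0^{\tilde w}-P_1$, we have $\|\nu\|\le\|q\nu\|+h|\nu|$. Both terms have mean at most $Ch^2$. □

*Proof of the lower bounds in Theorems 3 and 4.* Put $b=d$ for Theorem 3 and $b=pT$ for Theorem 4. Let
$$h=n^{-1/(d+2)},\qquad r=h^{d/b},\qquad M=\lfloor2^{-b-4}h^{-d}\rfloor.$$
Choose $z_1,\dots,z_M\in[0,1]^{b-1}\times[0,1/4]$ with three properties:

- they are $r$-separated;
- their last $d$ coordinates form $h$-separated vectors;
- no two of them agree in any coordinate.

A greedy choice succeeds, because the excluded volume is at most $M[(2r)^b+(2h)^d]\le1/8$.

Obtain $z_k'$ by adding $1/2$ to the last coordinate of $z_k$. Let the cohort be uniform on these $2M$ points. For $\omega\in\{\pm1\}^M$, let $P_\omega$ give masses $(1+\beta h\omega_k)/(2M)$ and $(1-\beta h\omega_k)/(2M)$ to $z_k$ and $z_k'$.

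For small $\beta$ and large $n$, the density ratio extends to a member of $\mathcal F$ on the last window. Earlier windows have ratio one. Each visit before the last determines $k$, so $P_\omega$ is Markov. Thus (R1) holds, and so does (R3) in the setting of Theorem 4. Both designs are equivalent to observing $n$ last windows.

By the Varshamov–Gilbert bound, there are at least $2^{M/8}$ sign vectors with pairwise Hamming distance at least $M/8$. The corresponding laws are at least $\beta h/8$ apart, both in total variation and in conditional total variation. Their common support is $r$-separated, so they are at least $r\beta h/8$ apart in $W_1$.

The Kullback–Leibler divergence between any two sample laws is at most $Cn\beta^2h^2\le C_b\beta^2M$. For small $\beta$, Fano's inequality shows that every test among these laws has worst-case error probability bounded away from zero (Tsybakov, 2009, Chapter 2). The minimax risks are therefore at least constant multiples of $h$ and $rh$, respectively. □

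### A.4 THE TRAJECTORY LAYER

*Proof of the upper bounds in Theorem 4.* Write $Q_t=P_{0,t}^{\tilde w_t}$. Since the weights are bounded below, (8) gives $\mathbb E\chi^2(P_t\|Q_t)\le Ch^2$. By the Markov property and the chain rule,
$$\mathrm{KL}(P\|Q)\le\sum_t\mathrm{KL}(P_t\|Q_t)\le\sum_t\chi^2(P_t\|Q_t).$$
Pinsker's inequality proves (i).

For (ii), fit $Q$ on half of the subjects in each sample. Let $\hat P_t$ be the empirical window laws of the other halves. From now on, constants may depend on $T$.

*Step 1 (linearization).* For $t>\ell$, let $U_t$ be the first $\ell-1$ visits of $\chi_t$. Let $U_\ell$ be constant. Let $\rho_t$ be the ratio of the conditional laws of $\chi_t$ given $U_t$ under $P_t$ and $Q_t$.

These ratios are bounded above and below by positive constants. They satisfy
$$\frac{dP}{dQ}=\prod_t\rho_t,\qquad \mathbb E_Q[\rho_t\mid U_t]=1.$$
The law of $\chi_t$ under $Q$ is comparable to $Q_t$, since both are comparable to $P_t$. So $\varepsilon^2:=\sum_t\mathbb E_Q(\rho_t-1)^2$ has mean at most $Ch^2$.

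For $|f|\le1$, put $g_t^f=\mathbb E_Q[f\mid\chi_t]-\mathbb E_Q[f\mid U_t]$. Expanding the product gives
$$P(f)-Q(f)=\sum_t\mathbb E_Q\big[g_t^f(\rho_t-1)\big]+O(\varepsilon^2).$$

Let $u_t=\mathbb E_Q[dP/dQ\mid U_t]$, so that $\mathbb E_Q(u_t-1)^2\le C\varepsilon^2$. Since $\mathbb E_Q[g_t^f\mid U_t]=0$, we have $P_t(g_t^f)=\mathbb E_Q[g_t^fu_t(\rho_t-1)]$. Cauchy–Schwarz now gives, uniformly in $f$,
$$P(f)=Q(f)+\sum_tP_t(g_t^f)+O(\varepsilon^2). \tag{9}$$

*Step 2 (a correction at the right scale).* Let $q'$ round trajectories to a maximal $r$-separated set, with $r=h^{\ell/T}$. Define a signed measure of mass one by
$$\tilde Q(f)=Q(f)+\sum_t\hat P_t\big(g_t^{f\circ q'}\big).$$
Its sampling error is $\nu(f)=\sum_t(\hat P_t-P_t)(g_t^{f\circ q'})$. This is a signed measure of mass zero on the separated set.

Conditional expectation contracts $L^2(Q)$, and $P\le CQ$. Hence, given $Q$, we have $\mathbb E\,\nu(E)^2\le C(q'Q)(E)/n$ for every subset $E$. Lemma 2 in dimension $pT$ gives
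$$\mathbb E\|\nu\|\le Cr^{1-pT/2}n^{-1/2}=Crh.$$

*Step 3 (assembly).* Let $f$ be 1-Lipschitz, shifted so that $|f|\le1$. Apply (9) to $f\circ q'$, and use
$$|(Q-P)(f-f\circ q')|\le r|Q-P|\le Cr\varepsilon.$$
This yields
$$\|\tilde Q-P\|\le Cr\varepsilon+C\varepsilon^2+\|\nu\|.$$
Since $h\le r$, the right side has mean at most $Crh$.

Let $\hat Q$ be a probability law nearest to $\tilde Q$ in $\|\cdot\|$. Then $W_1(\hat Q,P)\le2\|\tilde Q-P\|$, and $rh=n^{-(1+\ell/T)/(d+2)}$. □
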